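# Temporal programs over finite traces have no finite basis of finite-state connectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical temporal logic, *previous* and *since* express every first-order property of the past. In propositional Answer Set Programming, every theory is strongly equivalent to a logic program. We show that these two facts cannot be combined in Temporal Equilibrium Logic over finite traces. For every finite set of monotone finite-state connectives, some rule over two atoms is not strongly equivalent to any finite program whose heads and bodies are built from these connectives and negation. The rule has an atom as its head and a monotone pure-past body with nested implications. Moreover, no algorithm distinguishes such rules from those that are strongly equivalent to a past-present program. As a consequence, it is undecidable whether the auxiliary atoms of a past-present program can be forgotten. The proof also shows that no finite set of monotone finite-state connectives defines all monotone star-free languages without negation.

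## 1 Introduction

Temporal extensions of Answer Set Programming (ASP) describe dynamic domains by rules with temporal operators. Their semantics is given by *Temporal Equilibrium Logic* (TEL) [1] and its finite-trace variant TEL$_f$ [10]. Since TEL is more expressive than Linear Time Temporal Logic (LTL) [6], much work has gone into fragments that can be reduced to LTL, such as splittable programs [2] and tight temporal programs [11].

Following Gabbay's view of the past as declarative [12], Cabalar, Diéguez, Laferrière and Schaub introduced *past-present programs* [8]. Heads refer to the present, and bodies are past formulas with no implication other than negation. They showed that completion and loop formulas capture the temporal stable models of these programs in LTL$_f$.

We ask which knowledge about the past can be put into this form. Classically nothing is lost, because *previous* and *since* express every first-order property of the past [12,14]. Nothing is lost in propositional ASP either, where every theory is strongly equivalent to a logic program [9]. One would therefore expect a rule with a monotone first-order condition on the past to be strongly equivalent to a past-present program, perhaps after adding a few operators.

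We prove that no finite stock of finite-state operators achieves this. Fix a bound $s\ge2$ and allow, in heads and bodies, negation together with *all* monotone connectives computed with at most $s$ states. They may have any arity, look in both directions of time, and count modulo integers. For finite programs over finite traces, we obtain three results.

1. Some rule with a monotone pure-past body is not strongly equivalent to any such program (Theorem 1).
2. No algorithm separates these rules from those that are strongly equivalent to a past-present program. When such a program exists, its size has no computable bound (Theorem 2).
3. Auxiliary atoms defined in layers of bounded size do not suffice either, and it is undecidable whether auxiliary atoms can be forgotten (Theorem 3).

The closest earlier work is by Kuperberg [16]. He found a monotone first-order language that is not definable in positive first-order logic, and proved that positive definability is undecidable. By a theorem of Kuperberg and Moreau [17], both results transfer to negation-free LTL. They concern one fixed set of connectives, and any single counterexample can be added to that set as a new connective. Our results cover every finite-state extension by finitely many connectives, as well as the implication and negation available in rules.

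We borrow two ideas from [16]: superposing two accepted words to obtain a rejected one, and accepting overfull words outright to stay first-order. His game argument for first-order quantifiers is replaced by an argument on finite semigroups and Paley tournaments, which applies to arbitrary connectives of bounded size.

Section 2 defines programs with finite-state connectives, and Section 3 constructs the rules used throughout. Sections 4, 5 and 6 present the three results, and Section 7 concludes. All proofs are in the appendix.

## 2 Temporal programs with finite-state connectives

*Formulas* are built from atoms, $\bot,\wedge,\vee,\to$, the past operators $\bullet$ (previous), $\mathsf S$ (since), $\mathsf T$ (trigger), and the future operators $\circ$ (next), $\mathsf U$ (until), $\mathsf R$ (release). We abbreviate
$$\neg\varphi=\varphi\to\bot,\quad \top=\neg\bot,\quad \mathsf I=\neg{\bullet}\top,\quad \mathsf F=\neg{\circ}\top,\quad \blacksquare\varphi=\bot\,\mathsf T\,\varphi,\quad \Box\varphi=\bot\,\mathsf R\,\varphi .$$
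All alphabets, theories and programs are finite.

A *trace* is a nonempty finite sequence of sets of atoms. Traces of equal length are ordered by pointwise inclusion $\le$. An *HT-trace* is a pair $\mathbf M=\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H\le\mathbf T$. Satisfaction is defined as in [1]:

- $\mathbf M,i\models a$ iff $a\in H_i$, for an atom $a$;
- $\bot,\wedge,\vee$ and the temporal operators have their LTL$_f$ clauses;
- $\mathbf M,i\models\varphi\to\psi$ iff $\mathbf M',i\not\models\varphi$ or $\mathbf M',i\models\psi$, for both $\mathbf M'\in\{\mathbf M,\langle\mathbf T,\mathbf T\rangle\}$.

Satisfaction is *persistent*: what holds in $\mathbf M$ holds in $\langle\mathbf T,\mathbf T\rangle$. Hence the value of $\neg\varphi$ depends on $\mathbf T$ only.

A *model* of a theory $\Gamma$ satisfies all its formulas at time $0$. A trace $\mathbf T$ is a *temporal stable model* (TS-model) of $\Gamma$ if $\langle\mathbf T,\mathbf T\rangle$ is a model and no $\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H<\mathbf T$ is one. Theories $\Gamma$ and $\Gamma'$ are *strongly equivalent* if $\Gamma\cup\Delta$ and $\Gamma'\cup\Delta$ have the same TS-models for every theory $\Delta$.

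We now add operators given by automata, in the spirit of [20]. Bimachines [19] cover both directions of time.

**Definition 1 (Connective).** An $m$-ary *connective* consists of a forward and a backward complete deterministic automaton over $\{0,1\}^m$ and an output function. It maps a word $c_0\cdots c_{\lambda-1}$ to $\lambda$ bits. Bit $i$ is the output function applied to

- the forward state after reading $c_0\cdots c_{i-1}$,
- the letter $c_i$, and
- the backward state after reading $c_{\lambda-1}\cdots c_{i+1}$.

This map must be monotone. The *size* of the connective is the product of the two numbers of states.

We admit formulas $C(\varphi_1,\dots,\varphi_m)$ for every connective $C$. Their truth values in $\mathbf M$ are obtained by applying $C$ to the truth values of $\varphi_1,\dots,\varphi_m$ in $\mathbf M$. Monotonicity preserves persistence.

For example, $\wedge$ and $\vee$ have size $1$, and the six temporal operators above have size $2$. Every monotone operator definable in monadic second-order logic (MSO) is a connective of some size. This includes "within the last ten steps" and "an even number of steps ago". Conversely, truth values of formulas and runs of the automata in their connectives are MSO-definable from the HT-trace. By Büchi's theorem [7], the models of a theory form an effectively regular language.

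The usual characterisation of strong equivalence [1,18] remains valid.

**Proposition 1.** *Two theories are strongly equivalent iff they have the same models. It suffices to consider contexts $\Delta$ over the atoms of the two theories.*

**Definition 2 ($s$-program).** An *$s$-expression* is built from atoms, $\top$, $\bot$ and arbitrary negated formulas $\neg\psi$ by connectives of size at most $s$. An *$s$-program* is a set of rules $\Box(B\to A)$ in which $B$ and $A$ are $s$-expressions.

A *past formula* is built from atoms and $\bot$ by $\neg,\wedge,\vee,\bullet,\mathsf S,\mathsf T$. The *past-present programs* of [8] consist of initial, dynamic and final rules, which can be written as
$$\Box(\mathsf I\wedge B\to A),\qquad \Box(\neg\mathsf I\wedge B\to A),\qquad \Box(\mathsf F\wedge B\to\bot).$$
Here $A$ is a disjunction of atoms. The body $B$ is a past formula in dynamic rules and a conjunction of literals otherwise. Thus past-present programs are $2$-programs.

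**Definition 3 (Monotone rule).** Fix two atoms $p$ and $g$. A *monotone rule* has the form $\Box(\neg\mathsf I\wedge\varphi\to g)$, where

- $\varphi$ is built from $p$ and $\bot$ by $\wedge,\vee,\to,\bullet,\mathsf S,\mathsf T$, and
- $\langle\mathbf H,\mathbf T\rangle,i\models\varphi$ and $\mathbf H\le\mathbf H'\le\mathbf T$ imply $\langle\mathbf H',\mathbf T\rangle,i\models\varphi$.

For instance, $p\wedge(p\to{\bullet}p)$ is an admissible body, while $p\to{\bullet}p$ is not. Every $s$-expression satisfies the second condition. The body of a monotone rule therefore shares three semantic features with the bodies of [8]: it is first-order, it ignores the future, and it is monotone.

We write FO for first-order logic on words with $<$ and $\le$, and FO$^+$ for its fragment without negation and implication. The FO-definable languages are the star-free ones. A language of traces is *monotone* if it is upward closed under $\le$. We use the positive version of Kamp's theorem, in its mirror image.

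**Proposition 2 ([17, Theorem 20]).** *For every FO$^+$ sentence there is a formula built from atoms, $\top,\bot,\mathsf I$ by $\wedge,\vee,\bullet,\mathsf S,\mathsf T$ that holds classically at the last point of exactly the traces satisfying the sentence.*

Such a formula can be computed by enumeration, since equivalence is decidable.

## 3 Relay rules

Let $k\ge7$ be a prime with $k\equiv3\pmod4$, and let $X=\mathbb Z_k$. Write $x\lhd y$ if $y-x$ is a nonzero square. This is the Paley tournament: for $x\ne y$, exactly one of $x\lhd y$ and $y\lhd x$ holds.

Let $\Sigma$ be a finite set of symbols. Let $R$ be a relation between nonempty words of equal length over $\Sigma$ that is FO-definable as a language over $\Sigma\times\Sigma$. For the existence of a counterexample, the *trivial relation* is enough, where $\Sigma$ has one symbol and all words of equal length are related. Other relations are needed for undecidability.

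We consider words $w$ whose letters are subsets of
$$\mathcal V=\{\#,\mathit{start},\mathit{stop},\mathit{mid}\}\cup(X\times X\times\Sigma).$$

A *link* from position $i$ to position $j>i+1$ has a *tail* $x$, a *head* $y$ and a *content* $r=r_1\cdots r_{j-i-1}$, such that $\#\in w_i$, $\#\in w_j$ and $(x,y,r_t)\in w_{i+t}$ for all $t$. Links with the same $i$ and $j$ are *parallel*. A link with data $x,y,r$ is *below* a parallel link with data $x',y',r'$ if $x\lhd x'$, $y\lhd y'$ and $r\,R\,r'$.

A *path* is a nonempty sequence of links in which each link starts where the preceding one ends and has that link's head as its tail. A *route* is a path with $\mathit{start}$ just before its first position and $\mathit{stop}$ just after its last position.

**Definition 4 (Relay language).** A word is *faulty* if one of the following holds.

- (F1) Some letter contains $\#$ and a triple, or contains $(x,y,\sigma)$ and $(x,y,\sigma')$ with $\sigma\ne\sigma'$.
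- (F2) There are three distinct parallel links.
- (F3) There are two distinct parallel links, neither below the other.

The *relay language* $L(k,R)$ consists of the faulty words and the words that have an occurrence of $\mathit{mid}$ with a route before it and a route after it.

This language is monotone and closed under appending letters.

As an example, take $k=7$ and the trivial relation, and write $xy$ for $(x,y,\sigma)$. The word
$$\{\mathit{start}\}\cdot\{\#\}\cdot\{30\}\cdot\{\#\}\cdot\{02,13\}\cdot\{\#\}\cdot\{35\}\cdot\{\#\}\cdot\{\mathit{stop}\}\tag{1}$$
is not faulty, since $0\lhd1$ and $2\lhd3$. It has no route. The path $3,0,2$ leaves $\mathit{start}$ and the path $1,3,5$ reaches $\mathit{stop}$, but they run side by side without meeting.

**Definition 5.** The relation $R$ is *ranked* if, for some $N$, there is a map $\mathrm{rk}:\Sigma^+\to[1..N]$ with FO-definable fibres such that $r\,R\,r'$ implies $\mathrm{rk}(r)<\mathrm{rk}(r')$. It is *wide* if, for every $N$, there are words $r^1,\dots,r^N$ with $r^i\,R\,r^j$ for all $i<j$.

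The trivial relation is wide.

**Lemma 1.** *The language $L(k,R)$ is FO-definable, effectively in $k$ and a definition of $R$. If $R$ is ranked, then $L(k,R)$ is FO$^+$-definable.*

We next code the atoms $\nu_1,\dots,\nu_d$ of $\mathcal V$ by the single atom $p$. A *checkpoint* of $\langle\mathbf H,\mathbf T\rangle$ is a time $t>0$ with $p\notin T_t$. Its letter is $\{\nu_j\mid j\le t,\ p\in H_{t-j}\}$. The *word read up to $t$* is the sequence of letters of the checkpoints $t'\le t$.

**Lemma 2.** *From an FO definition of a monotone language $L$ over $2^{\mathcal V}$, one can compute a body $\varphi_L$ as in Definition 3 that holds at $t$ iff $t$ is a checkpoint and the word read up to $t$ is in $L$. If $L$ is FO$^+$-definable, then some past formula has the same truth values as $\varphi_L$ in all HT-traces.*

The *relay rule* $\rho(k,R)$ is the monotone rule with body $\varphi_{L(k,R)}$.

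**Corollary 1.** *If $R$ is ranked, then $\rho(k,R)$ is strongly equivalent to a single past-present rule.*

## 4 Incompleteness

We show that connectives of size less than $k$ accept a long version of (1) wherever they accept a certain word with a route. At a single cut, the pigeonhole principle gives two paths on which one connective is in the same state. The difficulty is that a program may contain arbitrarily many connectives, and one pair of paths must serve them all.

Extend $\lhd$ letterwise to words of equal length over $X$.

**Lemma 3 (Agreement).** *Let $\eta:X^*\to K'$ be a morphism into a finite monoid. Let $c_1,\dots,c_n$ be maps on $K'\times K'$, each taking fewer than $k$ values. Then there are words $a=a_0\cdots a_{\ell-1}$ and $b=b_0\cdots b_{\ell-1}$ and indices $0<t_1<\dots<t_n<\ell-1$ such that*

1. *$\eta(a)=\eta(b)$;*
2. *$a_t\lhd b_t$ for all $t\in[t_1..t_n]$;*
3. *$c_j(\eta(a_{<t_j}),\eta(a_{\ge t_j}))=c_j(\eta(b_{<t_j}),\eta(b_{\ge t_j}))$ for all $j$.*

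An *encoding* assigns to each letter $c\subseteq\mathcal V$ an HT-trace $\langle\mathbf H^c,\mathbf T^*\rangle$, where $\mathbf T^*$ does not depend on $c$ and $c\subseteq c'$ implies $\mathbf H^c\le\mathbf H^{c'}$. Concatenating these blocks gives an HT-trace $\mathbf M(w)$ for each nonempty word $w$.

Fix an encoding and a finite set $\Phi$ of $s$-expressions. Write $u\preceq v$ if $|u|=|v|$ and the following holds for all words $w,w'$: whenever $\varphi\in\Phi$ is true in $\mathbf M(wuw')$ at a point coming from $w$ or $w'$, it is true at that point in $\mathbf M(wvw')$. This relation is a preorder, is compatible with concatenation, and contains $\le$.

**Lemma 4 (Handover).** *If $R$ is wide and $s<k$, then there are words $u\preceq v$ such that $u$ has a route and $v$ has none. Both begin with $\{\mathit{start}\}$ and end with $\{\mathit{stop}\}$, and neither is faulty or contains $\mathit{mid}$.*

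**Theorem 1.** *Let $R$ be wide and $s<k$.*

1. *No formula built from atoms, $\top$, $\bot$ and connectives of size at most $s$ defines the monotone star-free language $L(k,R)$, whether it is evaluated at the first or at the last position.*
2. *The monotone rule $\rho(k,R)$ is not strongly equivalent to any $s$-program.*

There are infinitely many primes $k\equiv3\pmod4$. With the trivial relation, the theorem therefore gives a counterexample for every finite set of connectives.

## 5 Undecidability

Corollary 1 and Theorem 1 place ranked and wide relations at opposite extremes. No algorithm can tell these cases apart.

**Lemma 5.** *From a finite set $\Theta$ of Wang tiles, one can compute an FO-definable relation $R_\Theta$ that is wide if $\Theta$ tiles the plane and ranked otherwise.*

This is a statement about colourings of automatic graphs, for which undecidability results appear in [3,21]. We need ordered first-order colour classes, so we give a direct proof.

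**Theorem 2.** *Let $s\ge2$.*

1. *No algorithm accepts all monotone rules that are strongly equivalent to a past-present program and rejects all those that are strongly equivalent to no $s$-program.*
2. *For the monotone rules that have a strongly equivalent past-present program over $\{p,g\}$, the size of a smallest such program is not bounded by any computable function of the size of the rule.*

Hence membership up to strong equivalence is undecidable for past-present programs, and for every larger class contained in the $s$-programs for some $s$. One such class allows arbitrary past and future LTL operators in heads and bodies.

## 6 Auxiliary atoms

In practice, a complex condition on the past is defined step by step with auxiliary atoms.

**Definition 6 (Cascade).** A *cascade of width $n\ge1$* is a past-present program over $p$, $g$ and disjoint *layers* $\mathcal B_1,\dots,\mathcal B_m$ of at most $n$ auxiliary atoms each, such that:

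- there are no final rules, every head is a single atom other than $p$, and $g$ occurs in no body;
- the body of a rule with head in $\mathcal B_j$ is a conjunction of formulas $b$ and ${\bullet}b$ with $b\in\mathcal B_j$, and of past formulas over $\{p\}\cup\mathcal B_1\cup\dots\cup\mathcal B_{j-1}$.

A cascade $P$ *captures* a theory $\Gamma$ over $\{p,g\}$ if, for every theory $\Delta$ over $\{p,g\}$, the TS-models of $\Gamma\cup\Delta$ are the restrictions to $\{p,g\}$ of the TS-models of $P\cup\Delta$. In the terminology of [13], $\Gamma$ is a strongly persistent result of forgetting the auxiliary atoms.

**Lemma 6.** *Every cascade of width $n$ captures a $2^n$-program.*

**Theorem 3.**

1. *Every relay rule is captured by a cascade, which can be computed from $k$ and $R$.*
2. *For every $n$, some relay rule is captured by no cascade of width $n$, whatever its number of layers.*
3. *It is undecidable whether a given cascade captures some past-present program over $\{p,g\}$.*

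By the Krohn–Rhodes theorem [15], cascades of two-state components recognise every star-free language. Item 2 shows that no bound on the components is possible when the cascade must be built from rules as in Definition 6.

## 7 Conclusion

Completion and loop formulas take past-present programs into classical temporal logic [8]. We have shown that the expressive completeness of that logic does not carry back under strong equivalence. The failure occurs for a single non-recursive rule over two atoms, survives every finite extension by finite-state connectives, and cannot be detected by an algorithm.

The results concern finite programs, finite traces, and equivalence in arbitrary temporal contexts. They are compatible with the normal form of [10], which uses auxiliary atoms more freely than a cascade does. We leave open whether monotone first-order connectives of bounded arity but unbounded size define all monotone star-free languages without negation.

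## A Proofs

**Proof of Proposition 1.** Theories with the same models have the same TS-models in every context.

For the converse, take $\mathbf W\le\mathbf T$. Let $\Delta$ contain $\circ^ia$ for all $a\in W_i$, and $\circ^ia\to\circ^jb$ for all $a\in T_i\setminus W_i$ and $b\in T_j\setminus W_j$. Then $\langle\mathbf H,\mathbf T\rangle$ is a model of $\Delta$ iff $\mathbf H\in\{\mathbf W,\mathbf T\}$.

For $\mathbf W=\mathbf T$, the trace $\mathbf T$ is a TS-model of $\Gamma\cup\Delta$ iff $\langle\mathbf T,\mathbf T\rangle$ is a model of $\Gamma$. For $\mathbf W<\mathbf T$, it is one iff, in addition, $\langle\mathbf W,\mathbf T\rangle$ is not a model of $\Gamma$. Together with persistence, these tests determine the models of $\Gamma$. ∎

**Proof of Lemma 1.**

*Faulty words.* Condition (F1) is FO$^+$-definable. So is the existence of a link from $i$ to $j$ with a given tail and head. If (F1) does not hold, then links join consecutive occurrences of $\#$, and their contents are determined by their positions, tails and heads.

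On such words, any FO property of the contents of one link or of two parallel links is expressible in FO$^+$. Relativise its definition to the interval and push negations to the atoms. Then replace "the symbol at $t$ is not $\sigma$" by the disjunction over the other symbols.

This gives FO$^+$ sentences for (F2) and (F3) that are correct whenever (F1) does not hold. Their disjunction with (F1) defines the faulty words. It remains to define routes by a formula that is correct on non-faulty words.

*Ranks.* We give each link a rank in $[1..N]$, so that a link below another has smaller rank.

- In general, a link has rank $2$ if some link is below it, and rank $1$ otherwise. This works because there are at most two parallel links.
- If $R$ is ranked, we use instead the rank of the content.

The *basic statements* "there is a link from $i$ to $j$ with tail $x$, head $y$ and rank $n$" are in FO in the first case and in FO$^+$ in the second. We define routes positively from them.

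A link is determined by its first position $i$ and its rank $n$, and we denote it by $\langle i,n\rangle$. Paths do not cross, in the following sense.

> (∗) If two paths use distinct parallel links and both continue, then their next links are distinct and parallel, with ranks in the same order.

Indeed, the heads of the two links are related by $\lhd$ in the order of their ranks. These heads are the tails of the next links, one of which must be below the other.

*Paths.* First-order definability of non-crossing reachability in bounded width goes back to [4]. We need a positive definition. We construct $\pi^n_{m,m'}(i,j)$, which says that some path of at least two links begins with $\langle i,m\rangle$, ends with $\langle j,m'\rangle$, and has only ranks at most $n$ in between.

For $n=0$ the path has exactly two links, and this is a positive combination of basic statements. For $n>0$, let $\pi^n_{m,m'}(i,j)$ be
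$$\pi^{n-1}_{m,m'}(i,j)\ \vee\ \exists i'\exists j'\,\big(i'\le j'\wedge\pi^{n-1}_{m,n}(i,i')\wedge\gamma(i',j')\wedge\pi^{n-1}_{n,m'}(j',j)\big),$$
where $\gamma(i',j')$ is
$$\forall t\,\big(t<i'\ \vee\ j'\le t\ \vee\ \exists c\exists c'\,(i'\le c\le t<c'\le j'\wedge\pi^{n-1}_{n,n}(c,c'))\big).$$
A path of the required kind satisfies this formula, as one sees by cutting it at its inner links of rank $n$.

Conversely, call $[c..c')$ an *excursion* if $\pi^{n-1}_{n,n}(c,c')$ holds. Suppose that excursions $[c..c')$ and $[e..e')$ satisfy $c<e<c'<e'$. Among the links starting at $e$, the first path uses a rank below $n$ and the second uses rank $n$. Among those starting at $c'$, the order is reversed. This contradicts (∗).

So any two excursions are nested or disjoint. If $\gamma(i',j')$ holds, then the maximal excursions within $[i'..j')$ partition this interval. Consecutive ones share a link of rank $n$, so they join into a path from $\langle i',n\rangle$ to $\langle j',n\rangle$. The formula is therefore correct.

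Routes, and hence $L(k,R)$, are now defined positively from the basic statements and the formulas $\pi^N_{m,m'}$. ∎

**Proof of Lemma 2.**

*Step 1.* We construct a formula $\psi$ over $\mathcal V$, using only $\bot,\wedge,\vee,\to,\bullet,\mathsf S,\mathsf T$, such that
$$\langle\mathbf H,\mathbf T\rangle,t\models\psi\quad\text{iff}\quad H_0\cdots H_t\in L.$$
If $L$ is FO$^+$-definable, Proposition 2 provides a past formula with this property.

In general, put
$$\tau=\blacksquare\bigwedge_{\nu\in\mathcal V}(\nu\vee\neg\nu),\qquad \delta=(\mathsf I\vee{\bullet}\tau)\to\tau.$$
Let $D$ be the least $i$ with $H_i\ne T_i$, or $\infty$ if there is none. Then:

- $\tau$ holds exactly at the points $i<D$;
- $\delta$ fails exactly at $D$;
- $\nu\to\tau$ holds at $i$ iff $i<D$ or $\nu\notin H_i$.

Take an FO sentence for $L$ in negation normal form, with quantifiers ranging over $[0..t]$. Treating the bracketed formulas as unary predicates, replace each negated atom "not $\nu(i)$" by
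$$[\neg\nu](i)\ \vee\ \big([\nu\to\tau](i)\wedge\forall j\,(j\le i\vee[\delta](j))\big).\tag{2}$$
The resulting sentence is positive. Apply Proposition 2 and substitute the bracketed formulas for their predicates, to obtain $\psi'$. Let $\psi''$ be a past formula that defines $L$ classically, and put $\psi=\psi'\wedge\neg\neg\psi''$.

Suppose $D\le t$. For $i<D$ the second disjunct of (2) is false, and the first says $\nu\notin T_i=H_i$. For $i\ge D$ the second disjunct says $\nu\notin H_i$, and the first implies it. So $\psi'$ expresses $H_0\cdots H_t\in L$. This implies $\neg\neg\psi''$, because $L$ is monotone.

Suppose $D>t$. Then $\neg\neg\psi''$ expresses $H_0\cdots H_t\in L$. This implies $\psi'$, because (2) is true at all $i\le t$.

*Step 2.* The formula $\mathit{cp}={\bullet}\top\wedge\neg p$ defines the checkpoints, both in $\langle\mathbf H,\mathbf T\rangle$ and in $\langle\mathbf T,\mathbf T\rangle$. Define a translation that commutes with $\bot,\wedge,\vee,\to$ and satisfies
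$$\begin{aligned}
\nu_j^*&={\bullet}^jp, & (\chi\,\mathsf S\,\xi)^*&=(\neg\mathit{cp}\vee\chi^*)\,\mathsf S\,(\mathit{cp}\wedge\xi^*),\\
({\bullet}\chi)^*&={\bullet}\big(\neg\mathit{cp}\ \mathsf S\ (\mathit{cp}\wedge\chi^*)\big), & (\chi\,\mathsf T\,\xi)^*&=(\mathit{cp}\wedge\chi^*)\,\mathsf T\,(\neg\mathit{cp}\vee\xi^*).
\end{aligned}$$
The words read from $\langle\mathbf H,\mathbf T\rangle$ and from $\langle\mathbf T,\mathbf T\rangle$ form an HT-trace over $\mathcal V$. By induction, $\chi^*$ holds at a checkpoint iff $\chi$ holds at the corresponding point of that HT-trace.

Hence $\varphi_L=\mathit{cp}\wedge\psi^*$ has the stated meaning. It is monotone in $\mathbf H$ because $L$ is monotone and checkpoints depend on $\mathbf T$ only. The translation maps past formulas to past formulas, which gives the last claim. ∎

**Proof of Lemma 3.** We use the standard fact that a finite semigroup $S$ has an idempotent $\varepsilon$ such that $\varepsilon S\varepsilon$ is a group with identity $\varepsilon$. Any idempotent of the minimal ideal will do.

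*Step 1: repairing a pair of words.* Apply this fact to
$$S=\{(\eta(a),\eta(b))\mid a,b\in X^+,\ a\lhd b\}.$$
Put $G=\varepsilon S\varepsilon$, and choose nonempty words $e\lhd e'$ with $\varepsilon=(\eta(e),\eta(e'))$. For words $a,b$ of equal length, put
$$[a,b]=(\eta(eae),\eta(e'be')).$$
We claim that $[a,b]\in G$, whether or not $a\lhd b$.

This is clear if $a\lhd b$, which includes the case of empty words. If $[a,b]$, $[a',b]$ and $[a',b']$ lie in $G$, then so does
$$[a,b']=[a,b]\,[a',b]^{-1}\,[a',b'].$$
The equality holds in each coordinate by cancelling two adjacent factors. Consequently, if $a$ and $a'$ have a common $\lhd$-successor $b$, then the sets $\{b'\mid[a,b']\in G\}$ and $\{b'\mid[a',b']\in G\}$ coincide.

Two words that differ by $3$ at a single position have a common successor, since $x\lhd x+4$ and $x+3\lhd x+4$. As $3$ generates $\mathbb Z_k$, the set $\{b'\mid[a,b']\in G\}$ is the same for all $a$ of a given length. Every word has a $\lhd$-predecessor, so this set contains all words of that length. This proves the claim.

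Since $G\subseteq S$, we obtain the following.

> (†) Every pair $(eae,\,e'be')$ with $|a|=|b|$ has the same images under $\eta$ as some pair of nonempty words related by $\lhd$.

*Step 2: one word for each vertex.* The maps $x\mapsto\mu x+\kappa$, with $\mu$ a nonzero square, preserve $\lhd$. They act transitively on the pairs $x\lhd x'$, because a quotient of nonzero squares is a square.

For each pair $x\lhd x'$ and each position $t$ of $e$, choose such a map sending $(x,x')$ to $(e_t,e'_t)$. List all these maps, pair by pair and in the order of $t$. Let $z_x$ be the word obtained by applying the listed maps to $x$. Whenever $x\lhd x'$, we have $z_x\lhd z_{x'}$, and these two words contain $e$ and $e'$, respectively, at the same positions.

*Step 3: the cuts.* Choose $f\in X^+$ such that $\eta(f)$ is idempotent and $\eta(fX^+f)$ is a group with identity $\eta(f)$. Let $m$ be its order, and put
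$$y_x=(fz_xz_xf)^m=fz_x\cdot z_xy'_x .$$
We regard the displayed dot as a mark. All $y_x$ have the same length and the image $\eta(f)$, and $y'_x$ ends with $f$.

For each $j$, colour $x\in X$ by $c_j(\eta(fz_x),\eta(z_xy'_x))$. There are fewer than $k$ colours, so two vertices get the same colour. Name them so that $x_j\lhd x'_j$, and consider the words
$$y_{x_1}\cdots y_{x_n}\qquad\text{and}\qquad y_{x'_1}\cdots y_{x'_n}.$$
Both have the image $\eta(f)$. At the $j$th mark, the prefix and suffix of the first word have the images $\eta(fz_{x_j})$ and $\eta(z_{x_j}y'_{x_j})$. The same holds for the second word with $x'_j$. So conditions 1 and 3 hold at the marks.

Between marks $j$ and $j+1$, the pair of words begins with $(z_{x_j},z_{x'_j})$ and ends with $(z_{x_{j+1}},z_{x'_{j+1}})$. Each of these two pairs is related by $\lhd$ and contains $(e,e')$. Use (†) to replace the part from one such occurrence of $(e,e')$ through the other.

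After these replacements the two words still have equal length, and the images of all prefixes and suffixes at marks are unchanged. The words are now related by $\lhd$ from the first mark to the last. They are also related at the position just after the last mark, where $(z_{x_n},z_{x'_n})$ begins. At least one letter precedes the first mark, and at least two follow the last. Let $t_j$ be the position just after the $j$th mark. ∎

**Proof of Lemma 4.** Enlarging $\Phi$ only strengthens the claim. So we may assume that it is closed under taking arguments of connectives. Let $\varphi_1,\dots,\varphi_m$, with $m\ge1$, be its members formed by a connective, listed with arguments first. The *state* of $\varphi_l$ at a cut between two time points is the pair of states of its two automata there. It takes at most $s$ values.

By MSO-definability and Büchi's theorem, there is a morphism $h$ from $(2^{\mathcal V})^*$ onto a finite monoid $K$ with the following properties.

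- (H1) For a letter $c$, the values of all $\varphi\in\Phi$ on the block of $c$ in $\mathbf M(wcw')$ depend only on $h(w)$, $c$ and $h(w')$.
- (H2) The state of each $\varphi_l$ at the cut between $w$ and $w'$ in $\mathbf M(ww')$ depends only on $h(w)$ and $h(w')$.

*Two words with routes.* For $x,y\in X$ and $r\in\Sigma^+$, let
$$E_r(xy)=\{(x,y,r_1)\}\cdots\{(x,y,r_{|r|})\}\cdot\{\#\}.$$
Since $R$ is wide and $K$ is finite, there are $r\,R\,r'$ with $h(E_r(xy))=h(E_{r'}(xy))$ for all $x,y$. For $a=a_0\cdots a_{\ell-1}$, put
$$E_r(a)=E_r(a_0a_1)\cdots E_r(a_{\ell-2}a_{\ell-1}),\qquad \eta(a)=(a_0,\,h(E_r(a)),\,a_{\ell-1}).$$
Then $\eta$ is a morphism into $X\times K\times X$, with an identity adjoined, under the product
$$(x,\alpha,y)(x',\alpha',y')=(x,\ \alpha\,h(E_r(yx'))\,\alpha',\ y').$$

For words $a,b$ of equal length, consider
$$u_0=\{\mathit{start}\}\{\#\}E_r(a)\{\mathit{stop}\},\qquad u_1=\{\mathit{start}\}\{\#\}E_{r'}(b)\{\mathit{stop}\}.$$
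Number their occurrences of $\#$ from $0$, and let *cut $t$* lie just after occurrence $t$. The $h$-images of the two sides of cut $t$ in $u_0$ are a function of $\eta(a_{<t})$ and $\eta(a_{\ge t})$. By the choice of $r$ and $r'$, the same function gives the images for $u_1$ from $b$.

Fix $(\alpha,\beta)\in K^2$ and $l$. By (H2), one map on pairs of $\eta$-values therefore gives the state of $\varphi_l$ at cut $t$ in both $\mathbf M(wu_0w')$ and $\mathbf M(wu_1w')$, whenever $h(w)=\alpha$ and $h(w')=\beta$. This map takes at most $s<k$ values.

For each $(\alpha,\beta)$ in turn, list these maps in the order $l=1,\dots,m,m,\dots,1$. Apply Lemma 3 to the whole list, obtaining $a$, $b$ and $t_1<\dots<t_n$. Then $h(u_0)=h(u_1)$. We take $u=u_0$.

*The word without a route.* Let $v$ agree with $u_0$ before cut $t_1$ and with $u_1$ after cut $t_n$. Between these cuts, let it be their letterwise union.

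In the middle part, each link of $u_0$ is below the parallel link of $u_1$. Hence $v$ is not faulty. A path from $\mathit{start}$ begins along $a$, because $t_1>0$. It cannot switch to $b$, because $a_t\ne b_t$ on $[t_1..t_n]$. It therefore ends no later than occurrence $t_n<\ell-1$ of $\#$. So $v$ has no route.

*The comparison.* Fix $w,w'$, and put
$$\mathbf M_0=\mathbf M(wu_0w'),\qquad \mathbf M_1=\mathbf M(wu_1w'),\qquad \mathbf M=\mathbf M(wvw').$$
Among the cuts $t_j$ there are cuts
$$\sigma_1<\dots<\sigma_m<\sigma'_m<\dots<\sigma'_1$$
such that $\varphi_l$ has the same state in $\mathbf M_0$ and $\mathbf M_1$ at $\sigma_l$, and also at $\sigma'_l$. We prove the following by induction on $l$.

> (‡) The expression $\varphi_l$ holds in $\mathbf M$ at every point before $\sigma'_l$ where it holds in $\mathbf M_0$, and at every point after $\sigma_l$ where it holds in $\mathbf M_1$.

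Atoms have this property with the outermost cuts $t_n$ and $t_1$, by the definition of $v$. Constants and negated formulas have the same values in all three HT-traces, since these have the same there-part.

Let $\sigma\in\{\sigma_l,\sigma'_l\}$. Form an input for the connective of $\varphi_l$ by taking the values of its arguments from $\mathbf M_0$ before $\sigma$ and from $\mathbf M_1$ after $\sigma$. The cuts are nested, so by induction the values of the arguments in $\mathbf M$ are at least this input.

Both automata have the same states at $\sigma$ in $\mathbf M_0$ and $\mathbf M_1$. Hence the output on this input consists of the values of $\varphi_l$ in $\mathbf M_0$ before $\sigma$ and in $\mathbf M_1$ after $\sigma$. By monotonicity, the values of $\varphi_l$ in $\mathbf M$ are at least this output. The choice $\sigma=\sigma'_l$ gives the first half of (‡), and $\sigma=\sigma_l$ gives the second.

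On the points of $w$, truth thus passes from $\mathbf M_0$ to $\mathbf M$. On the points of $w'$, it passes from $\mathbf M_1$ to $\mathbf M$. On these latter points $\mathbf M_0$ and $\mathbf M_1$ agree, by (H1) and $h(u_0)=h(u_1)$. Hence $u\preceq v$. ∎

**Proof of Theorem 1.** We use the words $u,v$ of Lemma 4. In a concatenation of copies of $u$, $v$ and the letters $\emptyset$ and $\{\mathit{mid}\}$, no link crosses a boundary between factors. Such a word is therefore not faulty, and each of its routes lies in a copy of $u$.

*Item 1.* Use the encoding $c\mapsto\langle c,\mathcal V\rangle$, and let $\Phi$ consist of the given formula. Its values in $\mathbf M(w)$ are its classical values in $w$. If it accepts
$$\emptyset\cdot u\cdot\{\mathit{mid}\}\cdot u\cdot\emptyset\in L(k,R),$$
then it also accepts $\emptyset\cdot v\cdot\{\mathit{mid}\}\cdot v\cdot\emptyset$, which is not in $L(k,R)$.

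*Item 2.* Encode a letter $c$ by a block of $d+1$ points. The there-part has $g$ everywhere and $p$ at all points but the last. The here-part never has $g$, and it has $p$ exactly $j$ steps before the last point iff $\nu_j\in c$.

The checkpoints of $\mathbf M(w)$ are the ends of the blocks, and the word read is $w$. As $L(k,R)$ is closed under appending letters,
$$\mathbf M(w)\text{ is a model of }\rho(k,R)\quad\text{iff}\quad w\notin L(k,R).\tag{3}$$
If $\mathbf T$ is the there-part of $\mathbf M(w)$, then $\langle\mathbf T,\mathbf T\rangle$ is always a model, because $g$ holds everywhere in it.

Suppose that an $s$-program $P$ has the same models as $\rho(k,R)$. Let $\Phi$ consist of its heads and bodies, and let $h$ satisfy (H1). Let $o$ be the word of $|u|$ empty letters, so that $o\preceq u\preceq v$. Choose $n\ge1$ such that $h(o^n)$ and $h(v^n)$ are idempotent, and put
$$U^-=o^no^nv^n,\qquad U=o^nu^nv^n,\qquad U^+=o^nv^nv^n .$$
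Then $U^-\preceq U\preceq U^+$. Also $h(U^+)=h(U^-)$, so $U^+\preceq U^-$ by (H1). Replacing a factor $U$ by $U^-$ therefore changes no value of a head or body outside that factor.

The word $W=U\cdot\{\mathit{mid}\}\cdot U$ is in $L(k,R)$. By (3), $\mathbf M(W)$ is not a model of $P$, although $\langle\mathbf T,\mathbf T\rangle$ is. So at some point of $\mathbf M(W)$, some rule of $P$ has a true body and a false head.

This point lies outside at least one copy of $U$. Replace that copy by $U^-$, obtaining $W'$. The same rule is violated in $\mathbf M(W')$. But $W'$ is not faulty and has no route on one side of $\mathit{mid}$, so $W'\notin L(k,R)$. This contradicts (3), and Proposition 1 completes the proof. ∎

**Proof of Lemma 5.** Let $\Sigma$ consist of the tiles and a blank. A *segment* of a word is a maximal nonempty interval of non-blank positions. For words of equal length, let $r\,R_\Theta\,r'$ hold iff

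- $r$ has a segment;
- adjacent tiles match horizontally, in $r$ and in $r'$;
- for every segment $[i..j]$ of $r$ there is a segment $[i'..j']$ of $r'$ with $i<i'\le j'<j$, such that $r'_t$ fits on top of $r_t$ for all $t\in[i'..j']$.

These conditions are first-order.

*Suppose that $\Theta$ does not tile the plane.* A *pyramid* of height $n$ is a correct tiling of $n$ centred rows, of lengths $2n-1,2n-3,\dots,1$ from bottom to top. High pyramids contain large squares. By compactness, the heights of pyramids are bounded by some $N\ge1$.

Define the *height* of a segment as the largest height of a pyramid whose bottom row occurs in it. It lies in $[1..N]$. In the third condition above, any pyramid with its bottom row in $[i'..j']$ extends downwards by a row of $r$. So that segment of $r'$ has smaller height than the segment $[i..j]$ of $r$.

Let $\mu(r)$ be the least height of a segment of $r$, or $N$ if $r$ has no segment. Applying the last observation to a segment of least height shows that $r\,R_\Theta\,r'$ implies $\mu(r')<\mu(r)$. A segment has height at least $n$ iff it contains a factor from a fixed finite set. Hence $\mathrm{rk}=N+1-\mu$ has FO-definable fibres, and $R_\Theta$ is ranked.

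*Suppose that $\Theta$ tiles the plane.* Fix a tiling and a number $N$. The sequences $1=n_1<\dots<n_q\le N$ form a finite tree under extension. Assign nonempty intervals of integers to its nodes, so that the intervals of the children of a node lie strictly inside that node's interval and are pairwise disjoint and non-adjacent.

For $n\in[1..N]$, define a word $r^n$ on the interval of the root. On the interval of each sequence of length $q$ that ends in $n$, it copies row $q$ of the tiling at the same columns. Elsewhere it is blank.

No sequence ending in $n$ properly extends another. So their intervals are disjoint and non-adjacent, and they are exactly the segments of $r^n$. There is at least one. If $n<n'$, appending $n'$ to such a sequence gives a segment of $r^{n'}$ that lies strictly inside and carries the next row. Thus $r^n\,R_\Theta\,r^{n'}$, and $R_\Theta$ is wide. ∎

**Proof of Theorem 2.** Fix a prime $k>\max(s,6)$ with $k\equiv3\pmod4$. Given $\Theta$, compute $\rho(k,R_\Theta)$ by Lemmas 1, 2 and 5.

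If $\Theta$ does not tile the plane, this rule is strongly equivalent to a past-present rule over $\{p,g\}$, by Corollary 1. If $\Theta$ tiles the plane, it is strongly equivalent to no $s$-program, by Theorem 1. An algorithm as in item 1 would thus decide whether $\Theta$ tiles the plane, which is impossible [5].

For item 2, suppose that a computable bound exists. We could list the finitely many past-present programs over $\{p,g\}$ within the bound and compare their models with those of $\rho(k,R_\Theta)$. This comparison is decidable, because the sets of models are effectively regular. It would again decide the tiling problem. ∎

**Proof of Lemma 6.** Let $P$ be a cascade of width $n$, with $\mathsf I$ or $\neg\mathsf I$ written into each body. In the rules for layer $\mathcal B_j$, call the conjuncts other than $b$ and ${\bullet}b$, with $b\in\mathcal B_j$, *side formulas*.

Consider a forward automaton whose states are the subsets of $\mathcal B_j$, starting in $\emptyset$. It reads the truth values of the side formulas. It moves to the least subset of $\mathcal B_j$ closed under the rules of the layer, where ${\bullet}b$ is evaluated in the old state. For each $b\in\mathcal B_j$, membership of $b$ in the new state defines a monotone connective of size at most $2^n$.

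Inductively, let $\chi_b$ be this connective applied to the side formulas, with each earlier auxiliary atom $b'$ replaced by $\chi_{b'}$. Let $P'$ consist of the rules with head $g$, after the same replacement. It is a $2^n$-program.

For $\mathbf M=\langle\mathbf H,\mathbf T\rangle$ over $\{p,g\}$, define $\mathbf M^+=\langle\mathbf H^+,\mathbf T^+\rangle$ as follows. Add $b$ to $\mathbf H$ wherever $\chi_b$ holds in $\mathbf M$, and to $\mathbf T$ wherever it holds in $\langle\mathbf T,\mathbf T\rangle$. Let $\Delta$ be a theory over $\{p,g\}$. We have three facts.

(a) *$\mathbf M^+$ is a model of $P$ iff $\mathbf M$ is a model of $P'$.* By construction, $\mathbf M^+$ satisfies the rules with auxiliary heads. The bodies of the other rules have the same values in $\mathbf M^+$ as their replacements have in $\mathbf M$.

(b) *If $\langle\mathbf H',\mathbf T^+\rangle$ is a model of $P$ and $\mathbf H'$ restricts to $\mathbf H$, then $\mathbf H^+\le\mathbf H'$ and $\mathbf M$ is a model of $P'$.* The inclusion follows by induction on layers and time, because bodies are monotone in the here-part. A body for $g$ that holds in $\mathbf M^+$ then holds in $\langle\mathbf H',\mathbf T^+\rangle$, so $g$ holds as well.

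(c) *Every TS-model $\mathbf T'$ of $P\cup\Delta$ equals $\mathbf T^+$, where $\mathbf T$ is its restriction.* Otherwise, take the first layer on which they differ. On this layer $\mathbf T'$ strictly contains $\mathbf T^+$, since it is closed under the rules. Lower this layer to $\mathbf T^+$ in the here-part. Its rules still hold, because its side formulas are unaffected. The other rules hold by persistence, because their heads are unaffected, and $\Delta$ is unaffected too. This contradicts the stability of $\mathbf T'$.

By (a) and (b), $\mathbf T^+$ is a TS-model of $P\cup\Delta$ iff $\mathbf T$ is a TS-model of $P'\cup\Delta$. With (c), this shows that $P$ captures $P'$. ∎

**Proof of Theorem 3.**

*Item 1.* Compute a deterministic automaton for $L=L(k,R)$, and use its states as a single layer. The initial state is an initial fact. The dynamic rules, written with the head on the left, are
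$$q'\leftarrow\mathit{cp}\wedge{\bullet}q\wedge\bigwedge_{\nu_j\in c}{\bullet}^jp,\qquad q\leftarrow\neg\mathit{cp}\wedge{\bullet}q,\qquad g\leftarrow\mathit{cp}\wedge q_f,$$
for all transitions from $q$ to $q'$ on a letter $c$, all states $q$, and all accepting states $q_f$, respectively.

In the notation of the preceding proof, $\chi_q$ holds at $t$ iff the automaton reaches $q$ on some word that is $\le$ the word read up to $t$. Since $L$ is monotone, $\mathit{cp}\wedge\bigvee_{q_f}\chi_{q_f}$ has the same truth values as $\varphi_L$. So $P'$ has the same models as $\rho(k,R)$, and the cascade captures this rule.

*Item 2.* Two theories captured by the same cascade are strongly equivalent, by Proposition 1. Take the trivial relation and $k>2^n$. If a cascade of width $n$ captured $\rho(k,R)$, then Lemma 6 would make this rule strongly equivalent to a $2^n$-program. This contradicts Theorem 1.

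*Item 3.* Given $\Theta$, compute a cascade that captures $\rho(7,R_\Theta)$. It captures a past-present program over $\{p,g\}$ iff this rule is strongly equivalent to one. By Lemma 5, Corollary 1 and Theorem 1, this happens iff $\Theta$ does not tile the plane. ∎
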